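\documentclass[oneside,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\Cost}{\mathcal{C}}
\newcommand{\Csdp}{\mathcal{C}_{\mathrm{sdp}}}
\newcommand{\Cex}{\mathcal{C}_{\mathrm{exact}}}
\newcommand{\EX}{\mathrm{EX}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
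\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\title{The Sample Complexity of Learning Sparse Halfspaces\\ with a Margin under Malicious Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zeng and Shen showed that an $s$-sparse halfspace in $\R^d$ can be learned in polynomial time from $O(s^2\log^5 d)$ samples at malicious noise rate $2^{-28}$, if the clean data have a margin and come from a mixture of at most $64$ logconcave distributions with small means. We lower the sample size to $O(s^2\log d)$ and find how it depends on the other parameters. Let $\Gamma$ be the margin in units of the standard deviation, and let $\rho$ be the mass of the noise relative to that of one of the $k$ components. For $\rho$ bounded away from $1$ and $\Gamma$ at least of order $\log(1/\epsilon)$, a single convex program reaches error $\epsilon$ from
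\[
O\Big(k\Big(1+\frac{s}{\Gamma^2}+\frac{\rho^2s^2}{\Gamma^4}\Big)\log d\Big)
\]
samples, plus an additive confidence term. No bound on $k$ or on the means is needed. For $s\le d^{0.49}$, and unless $\rho$ is exponentially small in $\Gamma^2$, we prove that the term linear in $s$ is necessary for every learner, and we match the quadratic term, including its logarithm, by a lower bound for low-degree polynomials. The quadratic term disappears if running time is unrestricted. We also show that no learner can dispense with a margin logarithmic in $1/\epsilon$.
\end{abstract}

\section{Introduction}

A learner is \emph{attribute-efficient} if it needs only $\mathrm{poly}(s,\log d)$ examples whenever the target involves $s$ of the $d$ attributes. This paper asks how many examples are needed to learn a sparse halfspace when a constant fraction of them is supplied by an adversary.

Without assumptions on the data, no learner with deterministic hypotheses reaches error $\epsilon$ once the malicious noise rate exceeds $\epsilon/(1+\epsilon)$~\cite{KL93}. Under an isotropic logconcave marginal, efficient learners tolerate a rate proportional to $\epsilon$~\cite{ABL17,SZ21}. Talwar~\cite{Tal20} combined concentration with a margin, and Shen~\cite{She25} showed that this combination allows a constant malicious noise rate. Zeng and Shen~\cite{ZS25} then made the guarantee attribute-efficient. We study their problem.

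\begin{definition}[Learning sparse halfspaces with malicious noise]\label{def:problem}
Let $w^*\in\R^d$ be a unit vector with at most $s$ nonzero entries, and let $\D$ be a distribution on $\R^d\times\{-1,+1\}$ under which $y=\sign(w^*\cdot x)$. Each call to the oracle $\EX(\D,w^*,\eta)$ is, independently, \emph{clean} with probability $1-\eta$ and \emph{dirty} otherwise. A clean call returns a fresh draw from $\D$. A dirty call returns a pair chosen by an adversary. A learner \emph{succeeds with parameters $(\epsilon,\delta)$} if, with probability at least $1-\delta$, its output $\hat w$ satisfies $\err_\D(\hat w):=\Pr_\D(y\ne\sign(\hat w\cdot x))\le\epsilon$.
\end{definition}

The adversary may answer with draws from $\D$, so $\eta$ can be any upper bound on the true rate.

The algorithm of~\cite{ZS25} reweights the sample and then minimizes a hinge loss. We replace the two stages by one concave maximization, which chooses the halfspace together with a measure of distance that exposes the harmful examples. Its sample size improves on that of~\cite{ZS25} by logarithmic factors at the smallest admissible margin, and by polynomial factors when the margin is polynomially larger or the noise rate polynomially smaller.

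\subsection{Main result}

We use the two assumptions of~\cite{Tal20,She25,ZS25}, the second in a weaker form.

\begin{assumption}[Large margin]\label{ass:margin}
Almost surely under $\D$, $y\,w^*\cdot x\ge\gamma$, where $\gamma>0$.
\end{assumption}

\begin{assumption}[Mixture of logconcaves]\label{ass:mixture}
The marginal of $x$ is a mixture of logconcave distributions $\D_j$, each of weight at least $1/k$ and with covariance matrix at most $\sigma^2I_d$. Their means $\mu_j$ are arbitrary.
\end{assumption}

The learner knows $s,k,\gamma,\sigma$ and $\eta$. Our bounds involve the quantities
\[
\Gamma:=\frac{\gamma}{\sigma},\qquad \rho:=\frac{k\eta}{1-\eta},\qquad \Delta:=1-\rho .
\]
Thus $\rho$ compares the dirty mass with the clean mass of a component of weight $1/k$, and $\rho<1$ exactly when $\eta<\frac1{k+1}$.

\begin{theorem}[Main result]\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\epsilon,\delta\in(0,1)$ and $0<\eta<\frac1{k+1}$. Suppose that Assumptions~\ref{ass:margin} and~\ref{ass:mixture} hold with
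\begin{equation}\label{eq:margin}
\Gamma\ \ge\ \max\Big\{8,\ \ 2+2\log\frac1\epsilon,\ \ 16\sqrt{\rho/\Delta}\Big\}.
\end{equation}
Given
\begin{equation}\label{eq:n}
n\ \ge\ \frac{Ck}{\Delta^2}\left[\Big(1+\frac{s}{\Gamma^2}+\frac{\rho^2s^2}{\Gamma^4}\Big)\log d+\frac1\rho\log\frac{2k}{\delta}\right]
\end{equation}
samples from $\EX(\D,w^*,\eta)$, Algorithm~\ref{alg:main} runs in polynomial time and succeeds with parameters $(\epsilon,\delta)$. If running time is unrestricted, the term $\rho^2s^2/\Gamma^4$ can be deleted from~\eqref{eq:n}.
\end{theorem}

\begin{remark}[Comparison to existing works]
Theorem~2 of~\cite{ZS25} assumes $\sigma^2=1/d$, $\Gamma\ge8(1+\log\frac1\epsilon)$, equal weights, $k\le64$, $\norm{\mu_j}_2\le2\gamma$ and $\eta\le2^{-28}$. It uses $O(s^2\log^5d\,\log^2\frac1{\epsilon\delta})$ samples. That margin condition alone implies~\eqref{eq:margin} for $\eta=\frac1{5k+1}$, where $\rho=\frac15$. Hence Theorem~\ref{thm:main} covers every instance of that theorem with
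\[
O\Big(s^2\log d+\log\frac1\delta\Big)
\]
samples. The saving grows with the margin. For constant $k$ and $\delta$ and $\Gamma\ge s^{a}$ with $0\le a\le\frac12$, we need $O(s^{2-4a}\log d)$ samples, which is $O(s\log d)$ at $\Gamma=s^{1/4}$.
\end{remark}

Our lower bounds hold in the restricted setting of~\cite{ZS25}. Call an instance \emph{standard} if it satisfies both assumptions with $k$ components of equal weight and with $\norm{\mu_j}_2\le2\gamma$ for all $j$. In the lower bounds the learner may output any classifier, not only a halfspace.

\begin{theorem}[Lower bounds]\label{thm:lower}
There is an absolute constant $\kappa>0$ with the following property. Let $k,s\ge2$, $d\ge4s^2$, $\Gamma\ge8$, $4e^{-\Gamma^2/8}\le\rho<1$, $\epsilon\le\frac1{8k}$ and $\delta\le\frac1{10}$. Put $L=\log(d/s^2)$. Suppose that a learner using $n$ samples succeeds with parameters $(\epsilon,\delta)$ on all standard instances.
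\begin{enumerate}[label=\textup{(\alph*)}]
\item Whatever its running time, $n\ge\kappa k\big(sL/\Gamma^2+\log\frac1\delta\big)$.
\item Let $t\ge1$ be an integer, and suppose that $n\le\kappa k\rho^2s^2L^2/(t\,\Gamma^4)$. Then there are distributions $P$ and $Q$ on $\R^{N_0\times d}$, with $N_0=O(n)$ and $Q$ standard Gaussian, such that one run of the learner with polynomial overhead distinguishes $P$ from $Q$ with advantage at least $0.8$, although every polynomial $q$ of degree at most $t$ satisfies
\[
(\E_Pq-\E_Qq)^2\le\frac{2s}{\sqrt d}\,\Var_Q(q).
\]
\end{enumerate}
\end{theorem}

\begin{remark}[Optimality]
Assume the hypotheses of both theorems. Let $\Gamma^2\le s\le d^{0.49}$ and $k\le d$, and treat $\Delta$ and $\delta$ as bounded below. If $\rho<\Gamma^2/(5s)$, we may run the algorithm with $\rho=\Gamma^2/(5s)$, so the last term of~\eqref{eq:n} can be ignored. The information-theoretic sample complexity is then $\Theta(ks\log d/\Gamma^2)$, and polynomial time costs us a further $O(k\rho^2s^2\log d/\Gamma^4)$. By part~(b), an efficient learner that improved on our total by an unbounded factor would solve a Gaussian testing problem on which all polynomials of some degree $\omega(\log d)$ fail. This is a standard form of evidence for computational hardness~\cite{KWB19}. It is not a proof of hardness for all efficient algorithms.

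Lemma~4 of~\cite{ZS25} states a lower bound of $\Omega(s\log\frac1\epsilon+s\log\frac ds)$ for every $\gamma\le\frac12$. It cannot hold in that generality: for $\gamma=\frac12$, $\sigma^2=1/d$ and constant $k,\epsilon,\delta$, Theorem~\ref{thm:main} needs $O(\log d)$ samples. Its proof packs many halfspaces under one marginal, but only one of them is shown to have a margin there.
\end{remark}

The conditions on the noise rate and on the margin are also necessary.

\begin{proposition}\label{prop:necessary}
Let $s\ge2$ and $\delta<\frac12$. Suppose that some learner, with any number of samples, succeeds with parameters $(\epsilon,\delta)$ on all standard instances.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $k\ge2$, $\Gamma\ge8$ and $\epsilon<\frac1{2k}$, then $\eta<\frac1{k+1}$.
\item If $k=2$ and $0<\eta\le\frac12$, then $\log\frac1\epsilon\le14\,\Gamma+28\log\frac1\eta+56$.
\end{enumerate}
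\end{proposition}

\begin{remark}[Noise rate and margin]
Zeng and Shen note that tuning their constants would give a noise rate of $2^{-9}/k^2$. Theorem~\ref{thm:main} reaches every rate below $\frac1{k+1}$, at the price of a margin of order $\Delta^{-1/2}$ near that threshold. Part~(a) is the classical two-point argument of~\cite{KL93}; a similar instance appears in~\cite{Li26}. Shen~\cite{She25} suggested that the factor $\log\frac1\epsilon$ in the margin could be removed, and Li~\cite{Li26} gave a barrier to doing so with low-degree moment certificates. Part~(b) rules it out for all learners.
\end{remark}

\subsection{Technical contributions}

{\bfseries Isolation scores in place of a variance constraint.}\
The outlier removal of~\cite{She25,ZS25} bounds the second moment of the whole sample about the origin. This brings in the norms of the means, and it spreads one budget over all $k$ components. We instead score each example by its average distance to its $m$ nearest neighbors, where $m$ exceeds the number of dirty examples but is smaller than any component. Every neighborhood then contains clean examples. An example far on the wrong side of $w^*$ is therefore isolated in the direction $w^*$, whereas a typical clean example is not isolated in any given direction. The score is concave in the distance function, so we can optimize over that function and the halfspace at once. No clustering is performed, and the components need not be separated from each other.

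{\bfseries Clipping with a linear charge for the overflow.}\
A logconcave vector can have coordinates of size $\sigma\log d$, which cost extra logarithms in second-moment estimates. We clip the coordinates of the difference of two examples. Clipping alone would let a dirty example hide behind one huge coordinate, so the clipped-off part is charged linearly, through a second vector of variables with bounded $L_1$ norm. One factor of $\log d$ remains.

{\bfseries Hard instances with an exact margin.}\
The usual hard instances for robust sparse estimation are Gaussian and have no margin. We truncate the Gaussian at the margin and let the adversary supply the missing tail. The learner then sees an exact Gaussian mixture, whose low-degree likelihood ratio can be computed.

\subsection{Related works}

Attribute-efficient learning goes back to Littlestone~\cite{Lit88}. Shen and Zhang~\cite{SZ21} achieved it for halfspaces with malicious noise of rate $O(\epsilon)$ under isotropic logconcave marginals. The work closest to ours is~\cite{ZS25}, and two later papers continue that line. Adhikari and Zeng~\cite{AZ26} treat multiclass classifiers, nasty noise and mixtures with bounded covariance and unequal weights, with a sample size at least linear in $d$. Li~\cite{Li26} raises the noise rate of the reweighted hinge method by using sum-of-squares certificates of higher degree, and proves barriers for that method. We know of no earlier improvement on the sample size of~\cite{ZS25}.

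Several of our tools come from robust statistics. The semidefinite relaxation of sparse directions is due to~\cite{dEJL07} and was used for robust estimation in~\cite{BDLS17}; see~\cite{IP26} for faster algorithms. Steinhardt, Charikar and Valiant~\cite{SCV18} let each point choose a large set of other points from which it is reconstructed, against a semidefinite adversary. Our score uses the same idea, and for the squared Euclidean distance it is the squared distance to a measure of~\cite{CCM11}. Differences of pairs were used to eliminate unknown means in~\cite{DKKPP22}, and coordinatewise truncation was combined with the relaxation in~\cite{DKLP22}. Passing to a large well-behaved subset to gain confidence follows~\cite{DKP20}. Mean estimators do not directly solve our problem, because a component may be a small minority even within its own class.

The mixture in our lower bound is that of Diakonikolas, Kane and Stewart~\cite{DKS17} and Brennan and Bresler~\cite{BB20}. From a variant of the planted clique conjecture, the latter derive the analogue of the rate $\rho^2s^2/\Gamma^4$ for robust sparse mean estimation, without the logarithm. Our low-degree computation follows~\cite{KWB19} and resembles those for sparse PCA~\cite{dKNS20}.

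\section{Preliminaries}

Throughout, $d\ge2$, logarithms are natural, and $a_+=\max\{a,0\}$. The notation $O(\cdot)$ in proofs hides absolute constants. For a matrix, $\norm{\cdot}_1$ and $\norm{\cdot}_\infty$ are entrywise norms. As in~\cite{ZS25}, let
\begin{align*}
\W&=\{w\in\R^d:\norm w_2\le1,\ \norm w_1\le\sqrt s\},\\
\M&=\{H\in\R^{d\times d}:H\succeq0,\ \tr H\le1,\ \norm H_1\le s\}.
\end{align*}
Then $w^*\in\W$, and $ww^\top\in\M$ for every $w\in\W$.

{\bfseries Signed examples.}\
We write $z=yx$. Under $\D_j$ the variable $w^*\cdot x$ is logconcave, so its support is an interval. By Assumption~\ref{ass:margin} this interval misses $(-\gamma,\gamma)$. Each component thus carries a single label $y_j$. On that component $z$ is logconcave, with mean $\nu_j:=y_j\mu_j$ and covariance at most $\sigma^2I_d$.

{\bfseries Parameters.}\
Given $n$, put $M=(1-\eta)n/k$. Each component is expected to contribute at least $M$ clean examples, and the expected number of dirty examples is $\rho M$. Set
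\begin{equation}\label{eq:params}
\begin{gathered}
N=\lceil(1-\Delta/8)M\rceil,\qquad m=\lceil(1-\Delta/4)M\rceil,\\
\theta=\frac{\gamma}{16\rho},\qquad \xi=\sqrt{\frac{\log d}{N}},\qquad T=4\sigma\log\frac1\xi .
\end{gathered}
\end{equation}

{\bfseries Costs.}\
A \emph{cost} is a function $c:\R^d\to[0,\infty)$ with $c(0)=0$. We think of $c(z-z')$ as a distance between $z$ and $z'$.

\begin{definition}[Dominating family]\label{def:dominating}
A family $\Cost$ of costs is \emph{dominating} if for every $w\in\W$ there is $c\in\Cost$ such that $\abs{w\cdot u}\le\theta+c(u)$ for all $u\in\R^d$.
\end{definition}

\section{Algorithm}

Algorithm~\ref{alg:main} has two ingredients: a dominating family of costs that can be searched efficiently, and an objective that excuses an example for a poor margin to the extent that it is isolated.

\begin{algorithm}[ht]
\caption{Main Algorithm}\label{alg:main}
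\begin{algorithmic}[1]
\REQUIRE $\EX(\D,w^*,\eta)$, sample size $n$, parameters $s,k,\gamma,\sigma,\eta$.
\ENSURE A vector $\hat w\in\W$.
\STATE Draw $(x_1,y_1),\dots,(x_n,y_n)$, put $z_i=y_ix_i$, and set the parameters~\eqref{eq:params}.
\STATE Find $(\hat w,\hat c)$ that maximizes the function $F$ of~\eqref{eq:F} over $\W\times\Csdp$, up to an additive error of $\gamma/16$.
\STATE Return $\hat w$.
\end{algorithmic}
\end{algorithm}

\subsection{Clipped sparse costs}

The simplest dominating family is
\[
\Cex=\{u\mapsto(\abs{w\cdot u}-\theta)_+:w\in\W\}.
\]
The inefficient learner of Theorem~\ref{thm:main} is Algorithm~\ref{alg:main} with $\Cex$ in place of $\Csdp$.

To define the tractable family, let $\psi(u)$ be $u$ with every coordinate clipped to $[-T,T]$, and let $\phi(u)$ be the vector with coordinates $(\abs{u_a}-T)_+$. The family $\Csdp$ consists of the costs
\[
c_{H,h}(u)=\frac{\psi(u)^\top H\psi(u)}{4\theta}+h\cdot\phi(u),
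\qquad H\in\M,\quad h\in[0,\infty)^d,\quad\norm h_1\le\sqrt s .
\]

\begin{lemma}\label{lem:dominating}
The family $\Csdp$ is dominating.
\end{lemma}
\begin{proof}
Given $w\in\W$, take $H=ww^\top$ and $h_a=\abs{w_a}$. Then
\[
\abs{w\cdot u}\le\abs{w\cdot\psi(u)}+h\cdot\phi(u)\le\theta+\frac{(w\cdot\psi(u))^2}{4\theta}+h\cdot\phi(u).\qedhere
\]
\end{proof}

\subsection{Margin maximization with isolation scores}

For a cost $c$, the \emph{isolation score} of example $i$ is
\[
\tau_i(c)=\min_{J\subseteq[n],\,\abs J=m}\ \frac1m\sum_{l\in J}c(z_i-z_l).
\]
We add a multiple of this score to the margin of each example and average the $m$ smallest results:
\begin{equation}\label{eq:F}
F(w,c)=\min_{I\subseteq[n],\,\abs I=m}\ \frac1m\sum_{i\in I}\Big(w\cdot z_i+\frac2\Delta\,\tau_i(c)\Big).
\end{equation}

\begin{lemma}\label{lem:time}
Algorithm~\ref{alg:main} runs in time polynomial in $n$, $d$ and the bit length of its input.
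\end{lemma}
\begin{proof}
For fixed $u$, the value $c_{H,h}(u)$ is linear in $(H,h)$. Hence $F(w,c_{H,h})$ is a minimum of linear functions of $(w,H,h)$, one for each choice of $I$ and of the sets $J$ for $i\in I$. In particular it is concave. A minimizing choice is found by $n+1$ sorts, and it gives both the value and a supergradient. The domain is a product of three bounded convex sets. Each has an efficient separation oracle and contains an explicit ball of radius $1/\mathrm{poly}(d)$ in its linear span. The ellipsoid method~\cite{GLS88} therefore applies.
\end{proof}

\section{Analysis}

Section~\ref{sec:det} gives deterministic conditions under which the output is correct, and Section~\ref{sec:stat} shows that they hold with high probability. Section~\ref{sec:lower} describes the lower bound. Section~\ref{sec:proof} proves Theorem~\ref{thm:main}.

\subsection{Analysis of the objective}\label{sec:det}

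Fix a dominating family $\Cost$ and points $z_1,\dots,z_n$. We need each component to contain $m$ well-concentrated examples.

\begin{definition}[Core]\label{def:core}
A set $G\subseteq[n]$ of size $m$ is a \emph{core for} $\nu\in\R^d$ if
\[
\sup_{c\in\Cost}\frac1{m^2}\sum_{i,l\in G}c(z_i-z_l)\le\frac{\Delta\gamma}{16}
\qquad\text{and}\qquad
\sup_{w\in\W}\frac1m\sum_{i\in G}\abs{w\cdot(z_i-\nu)}\le\frac{3\gamma}{16}.
\]
\end{definition}

\begin{theorem}[Correctness of $\hat w$ on every core]\label{thm:det}
Suppose that the number $b$ of indices with $w^*\cdot z_i<\gamma$ satisfies
\begin{equation}\label{eq:b}
b/m\le\min\{2\rho,\ 1-\Delta/2\}.
\end{equation}
If $(\hat w,\hat c)$ maximizes $F$ over $\W\times\Cost$ up to $\gamma/16$, then $\hat w\cdot\nu\ge\gamma/2$ for every $\nu$ that has a core.
\end{theorem}

The theorem follows from two bounds on $F$. The first says that the dirty examples cannot make the optimum small.

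\begin{lemma}\label{lem:complete}
Under~\eqref{eq:b}, some $c^*\in\Cost$ satisfies $F(w^*,c^*)\ge7\gamma/8$.
\end{lemma}
\begin{proof}
Let $c^*$ be the cost that Definition~\ref{def:dominating} gives for $w^*$. Call an index $l$ \emph{good} if $w^*\cdot z_l\ge\gamma$. For every $i$ and every good $l$,
\[
\gamma-w^*\cdot z_i\le w^*\cdot(z_l-z_i)\le\theta+c^*(z_i-z_l).
\]
A set $J$ attaining $\tau_i(c^*)$ contains at least $m-b\ge\Delta m/2$ good indices. Average the last display over them. Since costs are nonnegative,
\[
\gamma-w^*\cdot z_i\le\theta+\frac{2}{\Delta m}\sum_{l\in J}c^*(z_i-z_l)=\theta+\frac2\Delta\tau_i(c^*).
\]
So at $(w^*,c^*)$ every summand in~\eqref{eq:F} is at least $\gamma-\theta$. The summand of a good index is at least $\gamma$, because $\tau_i\ge0$. Hence $F(w^*,c^*)\ge\gamma-\theta b/m\ge\gamma-2\rho\theta=7\gamma/8$.
\end{proof}

The second says that no cost can excuse a whole core.

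\begin{lemma}\label{lem:sound}
If $\nu$ has a core, then $F(w,c)\le w\cdot\nu+5\gamma/16$ for all $(w,c)\in\W\times\Cost$.
\end{lemma}
\begin{proof}
Let $G$ be the core. Taking $I=G$, and $J=G$ for each $i\in G$, gives
\[
F(w,c)\le\frac1m\sum_{i\in G}w\cdot z_i+\frac2{\Delta m^2}\sum_{i,l\in G}c(z_i-z_l)\le w\cdot\nu+\frac{3\gamma}{16}+\frac\gamma8.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
By the two lemmas, $\hat w\cdot\nu\ge F(\hat w,\hat c)-\frac{5\gamma}{16}\ge\frac{7\gamma}8-\frac\gamma{16}-\frac{5\gamma}{16}=\frac\gamma2$.
\end{proof}

\subsection{Sample complexity}\label{sec:stat}

The main terms of~\eqref{eq:n} come from the following estimates for one component. The term proportional to $s\xi$ in part~(c) is the only source of the quadratic dependence on $s$.

\begin{lemma}[Deviations within a component]\label{lem:dev}
Let $z_1,\dots,z_N$ be independent draws from a logconcave distribution with mean $\nu$ and covariance at most $\sigma^2I_d$. Assume $N\ge2$ and $\xi<1$. Put
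\[
V=\sup_{w\in\W}\frac1N\sum_{i=1}^N\abs{w\cdot(z_i-\nu)},\qquad
U(\Cost)=\sup_{c\in\Cost}\frac1{N(N-1)}\sum_{i\ne l}c(z_i-z_l).
\]
For an absolute constant $C_1$,
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\E\,(V-\sigma)_+\le C_1\sigma\sqrt s\,\xi$;
\item $\E\,\big(U(\Cex)-\frac{\sigma^2}{2\theta}\big)_+\le C_1\sigma\sqrt s\,\xi$;
\item $\E\,\big(U(\Csdp)-\frac{\sigma^2}{2\theta}\big)_+\le C_1\big(\sigma\sqrt s\,\xi+\sigma^2s\,\xi/\theta\big)$.
\end{enumerate}
\end{lemma}

Markov's inequality turns these estimates into an event of probability $\frac12$. A core may omit $N-m$ of the $N$ points, and concentration in Hamming distance then makes the failure probability exponentially small. This is why $\log\frac1\delta$ enters~\eqref{eq:n} additively.

\begin{proposition}[Existence of cores]\label{prop:cores}
Under the hypotheses of Theorem~\ref{thm:main} and with $\Cost=\Csdp$, the following holds with probability at least $1-\delta$, whatever the dirty examples are: condition~\eqref{eq:b} is satisfied, and every $\nu_j$ has a core. For $\Cost=\Cex$ the same is true with the term $\rho^2s^2/\Gamma^4$ deleted from~\eqref{eq:n}.
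\end{proposition}

Both statements are proved in Appendix~\ref{app:stat}.

\subsection{Lower bound of sample complexity}\label{sec:lower}

Rescale so that $\sigma=1$ and $\gamma=\Gamma$, and put $\lambda=15\Gamma/8$. Let $v\in\R^d$ equal $(s-1)^{-1/2}$ on a uniformly random set of $s-1$ of the first $d-1$ coordinates, and zero elsewhere. Let $Q$ be the law of $N_0$ independent standard Gaussian vectors $g_1,\dots,g_{N_0}\in\R^d$. For a bounded real random variable $\beta$, let $P_\beta$ be the law of
\[
\beta_1v+g_1,\ \dots,\ \beta_{N_0}v+g_{N_0},
\]
where the $\beta_i$ are copies of $\beta$, and $v$, the $\beta_i$ and the $g_i$ are all independent.

\begin{lemma}[Learning implies testing]\label{lem:reduction}
Assume the hypotheses of Theorem~\ref{thm:lower}. Let $N_0=\lceil60n/k\rceil+200$, and suppose that $\Pr(\beta=\lambda)\ge1-\rho/8$. There is a test that accepts with probability at least $0.83$ under $P_\beta$ and at most $0.02$ under $Q$. It runs the learner once, evaluates its output on $200$ points, and otherwise takes polynomial time.
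\end{lemma}

The test plants the given vectors in two of the $k$ components, which accounts for the factor $k$ in Theorem~\ref{thm:lower}. A constant $\beta$ gives the information-theoretic bound. For the low-degree bound, the adversary uses the remaining probability $\rho/8$ to make $\E\beta=0$. The proofs are in Appendix~\ref{app:lower}.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{proof}
The running time is bounded in Lemma~\ref{lem:time}. By Lemma~\ref{lem:dominating}, Proposition~\ref{prop:cores} and Theorem~\ref{thm:det}, with probability at least $1-\delta$ we have $\hat w\cdot\nu_j\ge\gamma/2$ for all $j$. Let $z$ be a fresh signed example from component $j$. Since $\norm{\hat w}_2\le1$, the variable $\hat w\cdot(z-\nu_j)$ is logconcave and centered, with variance at most $\sigma^2$. By Lemma~\ref{lem:tail} and~\eqref{eq:margin},
\[
\Pr(\hat w\cdot z\le0)\le\Pr\big(\abs{\hat w\cdot(z-\nu_j)}\ge\gamma/2\big)\le e^{1-\Gamma/2}\le\epsilon .
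\]
Averaging over the components gives $\err_\D(\hat w)\le\epsilon$. The same argument with $\Cex$ proves the last sentence of the theorem.
\end{proof}

\section{Conclusion}

For sparse halfspaces with a margin over logconcave mixtures, our sample bound splits into a statistical term, $ks\log d/\Gamma^2$, and a computational term, $k\rho^2s^2\log d/\Gamma^4$. One convex program attains their sum. The first term is necessary, and the second is matched by a low-degree lower bound. We have not determined the sample complexity when $s$ is near or above $\sqrt d$, nor the best dependence of the margin on $\Delta$ as the noise rate approaches $\frac1{k+1}$.

\appendix

\section{Analysis on Sample Complexity}\label{app:stat}

\begin{proof}[Proof of Lemma~\ref{lem:dev}]
Dividing the points, $T$ and $\theta$ by $\sigma$, we may assume $\sigma=1$. Let $\Sigma$ be the covariance of $z_1$, and let $u=z_1-z_2$, so that $\E uu^\top=2\Sigma\preceq2I_d$. By Lemma~\ref{lem:tail} and a union bound, every coordinate $Y$ of $z_1-\nu$ or of $u$ satisfies
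\begin{equation}\label{eq:coord}
\Pr(\abs Y\ge r)\le2e^{1-r/2}\quad(r\ge0),\qquad\text{and hence}\qquad\E\abs Y^\ell\le2e\,2^\ell\,\ell!\quad(\ell\ge1).
\end{equation}

\emph{Reduction to independent pairs.} Let $N'=\lfloor N/2\rfloor\ge N/3$. For any function $f$,
\[
\frac1{N(N-1)}\sum_{i\ne l}f(z_i-z_l)=\E_\pi\,\frac1{N'}\sum_{i=1}^{N'}f(z_{\pi(2i-1)}-z_{\pi(2i)}),
\]
where $\pi$ is a uniformly random permutation of $[N]$. This is Hoeffding's representation of a $U$-statistic. By Jensen's inequality, over any class of functions $f$, the expected largest deviation of the left side from $\E f(u)$ is at most the same quantity for an average over $N'$ independent copies of $u$.

\emph{Parts \textup{(a)} and \textup{(b)}.} Let $X_1,\dots,X_p$ be independent copies of $z_1-\nu$ or of $u$, with $p\ge N/3$. Let $f:\R\to\R$ be $1$-Lipschitz with $f(0)=0$, and let $\varepsilon_i$ be independent uniform signs. By Lemma~\ref{lem:contraction} and the bound $\norm w_1\le\sqrt s$,
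\[
\E\sup_{w\in\W}\Big|\frac1p\sum_{i}f(w\cdot X_i)-\E f(w\cdot X_1)\Big|
\le4\sqrt s\ \E\Big\|\frac1p\sum_i\varepsilon_iX_i\Big\|_\infty=O(\sqrt s\,\xi).
\]
The last step uses Lemma~\ref{lem:bernstein}, \eqref{eq:coord} and $\xi^2\le\xi$. For~(a), take $f(r)=\abs r$ and note that $\E\abs{w\cdot(z_1-\nu)}\le1$. For~(b), take $f(r)=(\abs r-\theta)_+$. Since $f(r)\le r^2/(4\theta)$, we have $\E f(w\cdot u)\le1/(2\theta)$.

\emph{Part \textup{(c)}.} Let $A$ and $B$ be the averages over $i\ne l$ of $\psi(z_i-z_l)\psi(z_i-z_l)^\top$ and of $\phi(z_i-z_l)$, respectively. Every $H\in\M$ has $\inner H{2\Sigma}\le2$ and $\norm H_1\le s$. Therefore
\begin{equation}\label{eq:U}
U(\Csdp)=\sup_{H,h}\Big(\frac{\inner HA}{4\theta}+h\cdot B\Big)\le\frac1{2\theta}+\frac s{4\theta}\norm{A-2\Sigma}_\infty+\sqrt s\,\norm B_\infty .
\end{equation}
It suffices to show that both norms on the right have expectation $O(\xi)$.

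We begin with the means of $A$ and $B$. Write $\psi_a$ and $\phi_a$ for the coordinates of $\psi(u)$ and $\phi(u)$. By~\eqref{eq:coord} and $e^{-T/2}=\xi^2$,
\[
\E\phi_a^2=\int_0^\infty2r\Pr(\abs{u_a}>T+r)\,dr\le16e\,\xi^2\le49\,\xi^2 .
\]
Hence $\norm{\E B}_\infty\le7\xi$. Also $\abs{u_au_{a'}-\psi_a\psi_{a'}}\le\abs{u_a}\phi_{a'}+\phi_a\abs{u_{a'}}$, so the Cauchy--Schwarz inequality gives $\norm{\E A-2\Sigma}_\infty\le14\sqrt2\,\xi$.

For the fluctuations we pass to independent pairs and apply Lemma~\ref{lem:bernstein}. Since $0\le\phi_a\le\abs{u_a}$, \eqref{eq:coord} gives $\E\norm{B-\E B}_\infty=O(\xi)$. The product $\psi_a\psi_{a'}$ is bounded by $T^2$ in absolute value, and its second moment is at most $\max_a\E u_a^4=O(1)$. Thus
\[
\E\norm{A-\E A}_\infty=O(\xi+T^2\xi^2)=O(\xi),
\]
because $T^2\xi=16\,\xi\log^2(1/\xi)\le16$. Substituting these bounds in~\eqref{eq:U} proves~(c).
\end{proof}

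\begin{proof}[Proof of Proposition~\ref{prop:cores}]
We have $M\ge n/(2k)$, so $\Delta M\ge40$ when $C$ is large. From~\eqref{eq:params},
\begin{equation}\label{eq:sizes}
\frac M2\le N\le M,\qquad N-m\ge\frac{\Delta M}8-1\ge\frac{\Delta N}{10},\qquad\frac Nm\le\frac76+\frac4{3M}\le\frac54 .
\end{equation}

\emph{Dirty examples.} By the Chernoff bound, there are at most $(1+\Delta/4)\rho M$ dirty examples, except with probability $e^{-\Delta^2\rho M/48}$. Almost surely every clean example has $w^*\cdot z_i\ge\gamma$. In that case
\[
\frac bm\le\rho\,\frac{1+\Delta/4}{1-\Delta/4}.
\]
The right side is at most $\frac53\rho$. It is also at most $1-\Delta/2$, since $(1-\Delta)(1+\Delta/4)\le(1-\Delta/2)(1-\Delta/4)$. This gives~\eqref{eq:b}.

\emph{Clean examples.} Generate in advance an infinite sequence of independent signed examples for each component. A clean call picks a component and takes the next term of its sequence. By the Chernoff bound, the first $N$ terms of a given sequence all appear in the sample, except with probability $e^{-\Delta^2M/128}$. Fix a component $j$, and let $Z$ be the tuple of these $N$ terms. We show that $Z$ is very likely to contain a core for $\nu_j$.

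By~\eqref{eq:margin},
\[
\sigma\le\frac\gamma8\qquad\text{and}\qquad\frac{\sigma^2}{2\theta}=\frac{8\rho\gamma}{\Gamma^2}\le\frac{\Delta\gamma}{32}.
\]
Since $N\ge n/(4k)$, \eqref{eq:n} shows that each of $\xi$, $\sqrt s\,\xi/\Gamma$ and $\rho s\xi/\Gamma^2$ is at most $2\Delta/\sqrt C$. Only the last of these bounds uses the term $\rho^2s^2/\Gamma^4$, and it is not needed for $\Cex$. We have $\sigma\sqrt s\,\xi=\gamma\sqrt s\,\xi/\Gamma$ and $\sigma^2s\xi/\theta=16\gamma\rho s\xi/\Gamma^2$. So for large $C$, the two relevant expectations in Lemma~\ref{lem:dev} are at most $\Delta\gamma/512$. Let $E$ be the closed set of $N$-tuples for which
\[
U(\Cost)\le\frac{5\Delta\gamma}{128}\qquad\text{and}\qquad V\le\frac{17\gamma}{128}.
\]
By Markov's inequality each condition fails with probability at most $\frac14$, so $\Pr(Z\in E)\ge\frac12$.

By Lemma~\ref{lem:blowup} and~\eqref{eq:sizes}, except with probability $2e^{-\Delta^2N/100}$, the tuple $Z$ agrees with some tuple $Z'\in E$ on a set $G$ of $m$ positions. All terms in Definition~\ref{def:core} are nonnegative, and $c(0)=0$, so the sums over $G$ are bounded by the full sums for $Z'$. The two suprema in that definition are therefore at most
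\[
\Big(\frac54\Big)^2\cdot\frac{5\Delta\gamma}{128}\le\frac{\Delta\gamma}{16}
\qquad\text{and}\qquad
\frac54\cdot\frac{17\gamma}{128}\le\frac{3\gamma}{16}.
\]
Thus $G$ is a core for $\nu_j$.

There are at most $k$ components, so the total failure probability is at most
\[
e^{-\Delta^2\rho M/48}+ke^{-\Delta^2M/128}+2ke^{-\Delta^2M/200}.
\]
This is at most $\delta$ for large $C$, since $\Delta^2\rho M\ge\frac C2\log\frac{2k}\delta$. None of the events above involves the values of the dirty examples.
\end{proof}

\section{Lower Bounds}\label{app:lower}

In this appendix $\sigma=1$ and $\gamma=\Gamma$. We use the following observation repeatedly. If a distribution $\D'$ satisfies $\D'\ge(1-\eta)\D$ as measures, then the adversary can make $\EX(\D,w^*,\eta)$ return independent draws from $\D'$.

Let $\Ball$ be the uniform distribution on the unit ball centered at $2\Gamma e_d$. It is logconcave with covariance at most $I_d$. If $\Gamma\ge8$ and $w$ is a unit vector with $w_d=\frac35$, then $w\cdot x\ge\frac65\Gamma-1\ge\Gamma$ on its support.

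\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
\emph{The instance.} Condition on $v$, and let $w^*=\frac45v+\frac35e_d$. This is an $s$-sparse unit vector. For $z\sim\N(\lambda v,I_d)$ we have $w^*\cdot z\sim\N(\frac32\Gamma,1)$, so
\[
\Pr(w^*\cdot z<\Gamma)\le\tfrac12e^{-\Gamma^2/8}\le\rho/8 .
\]
Let $G_v$ be $\N(\lambda v,I_d)$ conditioned on $w^*\cdot z\ge\Gamma$. It is logconcave. The conditioning affects only the coordinate along $w^*$, and a standard normal variable conditioned to exceed $-\Gamma/2$ has mean in $[0,1]$ and variance at most $1$. So $G_v$ has covariance at most $I_d$, and its mean has norm at most $\lambda+1\le2\Gamma$.

Let $\D$ have the following $k$ components: $G_v$ with label $+1$, its reflection through the origin with label $-1$, and $k-2$ copies of $\Ball$ with label $+1$. This instance is standard. Given $v$, the vectors under $P_\beta$ are independent, and their common law $R_v$ satisfies
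\[
R_v\ge(1-\rho/8)^2\,G_v\ge(1-\rho/4)\,G_v .
\]

\emph{The test.} Put $\alpha=(1-\eta)(2+\rho)/k\le3/k$, so that $1-\alpha=(1-\eta)(k-2)/k$. Set aside $200$ of the input vectors. Answer each request of the learner as follows. With probability $\alpha$, take an unused input vector $z$ and a uniform sign $y$, and return $(yz,y)$. Otherwise return $(x,+1)$ with $x\sim\Ball$. Reject if the vectors run out, or if the learner does not return a classifier $f$ within its time bound. Otherwise form pairs $(yz,y)$ in the same way from the $200$ reserved vectors, and accept if $f$ labels at least $120$ of them correctly.

\emph{Under $P_\beta$.} The expected number of vectors requested is at most $3n/k$, so they run out with probability at most $\frac1{20}$. Since $(2+\rho)(1-\rho/4)\ge2$, we have $\alpha R_v\ge(1-\eta)\frac2kG_v$. Thus, with an unlimited supply of vectors, the answers would be independent draws from a distribution that is at least $(1-\eta)\D$. It follows that with probability at least $1-\frac1{20}-\frac1{10}$ the learner returns $f$ of error at most $\frac1{8k}$. The first two components have total weight $2/k$, so the error of $f$ on them is at most $\frac1{16}$. Each reserved pair is then labeled correctly with probability at least $\frac34\cdot\frac{15}{16}>0.7$. By Hoeffding's inequality the test rejects such an $f$ with probability at most $e^{-4}<0.02$.

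\emph{Under $Q$.} Here $yz$ is independent of $y$, so each reserved pair is labeled correctly with probability $\frac12$. The test accepts with probability at most $e^{-4}<0.02$.
\end{proof}

The next two proofs use a pair of standard instances $\D^+$ and $\D^-$, defined for $\Gamma\ge8$. Let $\Ball'$ be uniform on the unit ball centered at $2\Gamma e_1$. The instance $\D^\pm$ has target $\pm\frac45e_1+\frac35e_d$. Its components are $\Ball'$ with label $\pm1$, and $k-1$ copies of $\Ball$ with label $+1$. Every classifier $f$ satisfies
\begin{equation}\label{eq:pair}
\err_{\D^+}(f)+\err_{\D^-}(f)\ge1/k .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Dependence on $\delta$.} Run the learner on $\D^+$ or $\D^-$ without corruptions. With probability $(1-1/k)^n\ge4^{-n/k}$ no example comes from $\Ball'$, and on this event the sample has the same law under both instances. By~\eqref{eq:pair}, $2\delta\ge4^{-n/k}$. Hence $n\ge k\log_4\frac1{2\delta}$. In particular $n\ge k$, and the number $N_0$ of Lemma~\ref{lem:reduction} satisfies
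\begin{equation}\label{eq:N0}
N_0\le261\,n/k .
\end{equation}

\emph{Overlaps.} Let $v'$ be an independent copy of $v$, and let $K$ be the size of the intersection of their supports. Then $v\cdot v'=K/(s-1)$, and
\[
\Pr(K\ge\ell)\le\binom{s-1}{\ell}\Big(\frac{s-1}{d-1}\Big)^\ell\le\Big(\frac{s^2}d\Big)^\ell=e^{-L\ell}.
\]
Since $e^{-L/2}=s/\sqrt d\le\frac12$,
\begin{equation}\label{eq:overlap}
\E\big[e^{LK/2}\,\mathbf 1_{K\ge1}\big]\le\sum_{\ell\ge1}e^{-L\ell/2}\le\frac{2s}{\sqrt d}\le1 .
\end{equation}

\emph{Part \textup{(a)}.} Put $\Lambda=sL/\Gamma^2$ and take $\beta\equiv\lambda$. Suppose that $N_0\le\Lambda/16$. Since $\lambda\le2\Gamma$ and $s-1\ge s/2$, we have $N_0\lambda^2/(s-1)\le L/2$. Lemma~\ref{lem:additive} and~\eqref{eq:overlap} give
\[
\chi^2(P_\beta\,\|\,Q)=\E\,e^{N_0\lambda^2K/(s-1)}-1\le1 .
\]
The total variation distance is then at most $\frac12$, contradicting Lemma~\ref{lem:reduction}. Therefore
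\begin{equation}\label{eq:N0-lower}
N_0>\Lambda/16 .
\end{equation}
Together with~\eqref{eq:N0} and $n\ge k\log_4\frac1{2\delta}$, this proves~(a).

\emph{Part \textup{(b)}.} Put $p=\rho/8$. Let $\beta$ equal $\lambda$ with probability $1-p$ and $-\lambda(1-p)/p$ with probability $p$, and let $P=P_\beta$. Lemma~\ref{lem:reduction} provides the test. By Lemma~\ref{lem:additive}, it remains to show that
\[
S:=\sum_{\ell=1}^t\frac{\E R^\ell\ \E K^\ell}{\ell!\,(s-1)^\ell}\le\frac{2s}{\sqrt d},\qquad\text{where }R=\sum_{i=1}^{N_0}\beta_i\beta_i'
\]
and the $\beta_i'$ are further independent copies of $\beta$.

We have $\E\beta=0$, $\E\beta^2\le\lambda^2/p$ and $\abs\beta\le\lambda/p$. So the terms of $R$ are centered, have variance at most $\lambda^4/p^2$, and are bounded by $\lambda^2/p^2$. By Lemma~\ref{lem:bernstein}, for $1\le\ell\le t$,
\[
(\E\abs R^\ell)^{1/\ell}\le C_2\Gamma^2\Big(\frac{\sqrt{N_0t}}\rho+\frac t{\rho^2}\Big)
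\]
with an absolute constant $C_2$. Next, $K^\ell\le\ell!\,(2/L)^\ell e^{LK/2}\mathbf 1_{K\ge1}$, so~\eqref{eq:overlap} gives $\E K^\ell\le\ell!\,(2/L)^\ell\cdot2s/\sqrt d$. Consequently
\[
S\le\frac{2s}{\sqrt d}\sum_{\ell=1}^tr^\ell,\qquad\text{where }r=\frac{4C_2}\Lambda\Big(\frac{\sqrt{N_0t}}\rho+\frac t{\rho^2}\Big).
\]
The hypothesis of~(b) and~\eqref{eq:N0} give $N_0t\le261\kappa\rho^2\Lambda^2$. With~\eqref{eq:N0-lower} this also gives $t\le4176\,\kappa\rho^2\Lambda$. Hence $r\le4C_2(\sqrt{261\kappa}+4176\kappa)$, which is at most $\frac12$ for small $\kappa$. So $S\le2s/\sqrt d$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:necessary}]
(a) Suppose that $\eta\ge\frac1{k+1}$. Give weight $\frac1{k+1}$ to $\Ball'$ with label $+1$, weight $\frac1{k+1}$ to $\Ball'$ with label $-1$, and weight $\frac{k-1}{k+1}$ to $\Ball$ with label $+1$. Since $\frac{1-\eta}k\le\frac1{k+1}$, this distribution is at least $(1-\eta)\D^+$ and at least $(1-\eta)\D^-$. Run the learner on it. As $\delta<\frac12$, with positive probability the output has error at most $\epsilon$ under both instances. This contradicts~\eqref{eq:pair}.

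(b) Put $B=2\Gamma+4\log\frac1\eta+8$. Let $G$ be the law of $\frac74\Gamma e_2+\frac\Gamma B\omega$, where $\omega\in\R^d$ has independent coordinates with density $\frac12e^{-\abs r}$. Let $w^\pm=\pm\frac35e_1+\frac45e_2$, and let $G^\pm$ be $G$ conditioned on $w^\pm\cdot z\ge\Gamma$. That event occurs whenever $\pm\omega_1$ and $\omega_2$ are both at least $-2B/7$, so it has probability at least $1-e^{-2B/7}\ge1-\eta$. Thus
\[
G\ge(1-\eta)G^\pm\ge\tfrac12G^\pm .
\]
It follows that the second-moment matrix of $G^\pm$ about $\frac74\Gamma e_2$ is at most $4(\Gamma/B)^2I_d\preceq I_d$. So $G^\pm$ is logconcave with covariance at most $I_d$, and its mean has norm at most $\frac74\Gamma+2\Gamma/B\le2\Gamma$.

Let $\widetilde\D^\pm$ be the law of $(yz,y)$, where $z\sim G^\pm$ and $y$ is a uniform sign. These are standard instances with $k=2$ and targets $w^\pm$. For both, the adversary can make the oracle return $(yz,y)$ with $z\sim G$. As in~(a), some classifier $f$ then has error at most $\epsilon$ under both.

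Let $g$ be the density of $G$, and let $\Omega=\{x:3\Gamma\le x_1\le4\Gamma,\ \abs{x_2}\le\Gamma\}$. For $x\in\Omega$ we have $w^+\cdot x\ge\Gamma$ and $w^-\cdot(-x)\ge\Gamma$. So $(x,+1)$ has density at least $g(x)/2$ under $\widetilde\D^+$, and $(x,-1)$ has density at least $g(-x)/2$ under $\widetilde\D^-$. In both $g(x)$ and $g(-x)$, the factor from the first two coordinates is at least $\frac{B^2}{4\Gamma^2}e^{-7B}$, and the remaining factor is the same probability density. Therefore
\[
2\epsilon\ge\frac12\int_\Omega\min\{g(x),g(-x)\}\,dx\ge\frac12\cdot2\Gamma^2\cdot\frac{B^2}{4\Gamma^2}e^{-7B}\ge2e^{-7B}.
\]
Hence $\log\frac1\epsilon\le7B$, as claimed.
\end{proof}

\section{Useful Lemmas}

\begin{lemma}[Logconcave tails, {\cite[Section~5]{LV07}}]\label{lem:tail}
Linear images of logconcave distributions are logconcave. If $Y$ is a logconcave real random variable with $\E Y^2\le1$, then $\Pr(\abs Y\ge r)\le e^{1-r}$ for all $r\ge0$.
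\end{lemma}

\begin{lemma}[Bernstein's inequality, {\cite[Theorems~2.3 and~2.10, Corollary~2.6]{BLM13}}]\label{lem:bernstein}
Let $X_1,\dots,X_p$ be independent copies of a random vector in $\R^J$. Suppose that each coordinate $Y$ satisfies $\E\abs Y^\ell\le\frac{\ell!}2\,v_0K_0^{\ell-2}$ for all integers $\ell\ge2$. Then $S=\sum_i(X_i-\E X_i)$ satisfies
\[
\E\norm S_\infty\le\sqrt{2pv_0\log(2J)}+K_0\log(2J).
\]
If $J=1$, then also $(\E\abs S^\ell)^{1/\ell}=O(\sqrt{pv_0\ell}+K_0\ell)$ for all $\ell\ge1$.
\end{lemma}

\begin{lemma}[Symmetrization and contraction, {\cite[Lemma~6.3 and Theorem~4.12]{LT91}}]\label{lem:contraction}
Let $X_1,\dots,X_p$ be independent copies of an integrable random vector in $\R^d$, let $\varepsilon_1,\dots,\varepsilon_p$ be independent uniform signs, and let $f:\R\to\R$ be $1$-Lipschitz with $f(0)=0$. Then
\[
\E\sup_{w\in\W}\Big|\sum_i\big(f(w\cdot X_i)-\E f(w\cdot X_i)\big)\Big|\le4\,\E\sup_{w\in\W}\Big|\sum_i\varepsilon_i\,w\cdot X_i\Big| .
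\]
\end{lemma}

\begin{lemma}[Concentration in Hamming distance, {\cite[Proposition~2.1.1]{Tal95}}]\label{lem:blowup}
Let $Z=(Z_1,\dots,Z_N)$ have independent, identically distributed entries in $\R^d$, and let $E$ be a closed set with $\Pr(Z\in E)>0$. For $r\ge0$, the probability that $Z$ differs from every element of $E$ in at least $r$ entries is at most $e^{-r^2/N}/\Pr(Z\in E)$.
\end{lemma}

\begin{lemma}[Gaussian additive model, {\cite[Section~2]{KWB19}}]\label{lem:additive}
Let $Q$ be the law of a standard Gaussian vector $g$, and let $P$ be the law of $X+g$, where $X$ is bounded and independent of $g$. Let $X'$ be an independent copy of $X$. Then $\chi^2(P\,\|\,Q)=\E\,e^{\inner X{X'}}-1$. The projection of $dP/dQ$ in $L^2(Q)$ onto the polynomials of degree at most $t$ has squared norm $\sum_{\ell=0}^t\E\inner X{X'}^\ell/\ell!$. By the Cauchy--Schwarz inequality, every such polynomial $q$ therefore satisfies
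\[
(\E_Pq-\E_Qq)^2\le\Var_Q(q)\sum_{\ell=1}^t\frac{\E\inner X{X'}^\ell}{\ell!}.
\]
\end{lemma}

\end{document}
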